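# On Composite Diffusion for Multi-Agent Partial Observability: Global Convergence, Error Bounds, and Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a Dec-POMDP can use diffusion models to propose global states, but they must still reconcile their proposals. The composite diffusion of Wang et al. does so with a local guarantee: a run that passes a final check ends near the true state. The number of runs needed is not bounded. We prove global convergence after one change of design: each agent conditions its model on the samples already announced, and then announces a sample of its own. In every collectively observable Dec-POMDP with $n$ agents and finite state set $\mathcal S$, exact models fail with probability at most $(|\mathcal S|-1)2^{-K}$ after $K$ sweeps, in any agent order. With learned models, the estimate is as close to the true state as the best agent's deviation, rather than the worst agent's. Sampling errors add a failure probability that is linear in the excess denoising loss and does not accumulate over sweeps. Two lower bounds complete the picture. The $O(n\log|\mathcal S|)$ messages are optimal up to a factor $O(\log(n\log|\mathcal S|))$ among protocols with a fixed speaking order and short messages. Any method that evaluates the original denoisers only at the agents' own histories needs $\Omega(\sqrt{|\mathcal S|})$ bits in the worst case.

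## 1 Introduction

A local history in a decentralized POMDP (Dec-POMDP) is usually consistent with many global states. A conditional diffusion model can represent all of them. When the team's observations jointly determine the state, the remaining task is to find the one candidate that all agents share.

Wang, Dong, Jiang, Parkes and Tambe [1] proposed *composite diffusion* for this task. It passes a vector through the agents' denoisers in turn. Suppose agent $i$'s attractors deviate from the states by at most $D_i$, and distinct states are at least $\delta$ apart. Their main theorem [1, Thm. 7] says that a run passing two checks ends within $\max_i D_i$ of the true state. The proof assumes that $\max_i D_i<\delta/6$ and that each denoiser moves nearby points straight toward its attractor. Runs that fail the checks are discarded, and the cost of finding a successful run is left open.

In this paper we obtain a global guarantee with a nearly optimal rate. In our method, *sampled composite diffusion*, messages are still single vectors in the state space and training still uses the denoising loss. The difference is that earlier messages enter the denoiser as conditioning variables.

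Our first contribution concerns exact models. Each sweep over the agents at least halves the probability that a given wrong state remains unrefuted. This gives exponential convergence with no assumption on initialization or geometry (Theorem 1), and a stopping rule that never errs (Corollary 1). Without collective observability, the same process approaches the joint posterior when the histories are conditionally independent (Theorem 2).

Our second contribution, and our main result, is that exponential convergence survives approximation errors (Theorem 3). The admissible deviation grows from $\delta/6$ to $\delta/2$, and the final error shrinks from $\max_iD_i$ to $\min_iD_i$. The conditions on Jacobians and on the direction of motion are replaced by accuracy on average, which follows from a small excess training loss (Proposition 1). The models may have spurious or missing attractors, and the sensors may occasionally fail.

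Our third contribution is a pair of lower bounds. We change the algorithm of [1], so our hypotheses are not a subset of theirs. Theorem 4 shows that some change is necessary: no way of iterating, restarting or checking the agents' original denoisers achieves polylogarithmic communication. Theorem 5 shows that our message count is nearly optimal in both $n$ and $|\mathcal S|$.

**Related Works.** GlobeDiff [2] follows [1] and conditions a diffusion model on one agent's history or on the full joint observation. Its error bounds either contain the conditional variance of the state or measure the distance to some mode. They do not address reconciling agents through short messages. Soiffer et al. [3] find that score errors in low-density regions can dominate when diffusion models are composed. Our guarantee uses only the loss on the training distribution.

The closest idea comes from communication complexity. Under collective observability, the states correspond to disjoint product sets of joint observations. For two parties, Aho, Ullman and Yannakakis [4] and Yannakakis [5] locate the right set in logarithmically many rounds, by discarding a constant fraction of the candidates in each round. The existence of short protocols, and the halving strategy, are therefore classical. Those protocols choose messages by their degrees in an explicit graph on all candidates. What we add is that plain posterior sampling achieves the halving, for any number of agents, and that it tolerates learning errors. The fact that a posterior sample has the same law as the truth is the standard tool for analyzing Thompson sampling [6].

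Agreement protocols [7] exchange expectations or beliefs. Kong and Schoenebeck [8] show that agreement aggregates conditionally independent signals, and we use their argument in Theorem 2. A full belief, however, has $|\mathcal S|$ entries. Shi et al. [9] show that announcing only the most likely answer can stall. Like us, they train each round on earlier messages. Bedaywi et al. [10] construct two-party protocols in time polynomial in an explicit description of the game, with communication polynomial in its partition number. Our communication is polylogarithmic in $|\mathcal S|$, but we assume that the posteriors have been learned.

## 2 Sampled Composite Diffusion for Dec-POMDPs

Fix a Dec-POMDP with $n$ agents, a joint policy and a time step. These determine the joint law of the state $s$ and the histories $\boldsymbol\tau=(\tau_1,\dots,\tau_n)$, which take countably many values. The state has a positive prior $p$ on a finite set $\mathcal S\subset\mathbb R^d$ with minimum distance $\delta$. Given $s$, the current observations $o_i\sim O(s,i)$ are independent. The full histories need not be.

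Following [1], let $S_G(\tau_i)=\{x: p(x\mid\tau_i)>0\}$. The environment is *collectively observable* (CO) if no joint observation is possible in two distinct states. We write $\log$ for $\log_2$ and measure the entropy $H(s)$ in bits. Divergences and mutual information are in nats.

**Definition 1 [Approximate collective observability].** The environment is *$\eta$-CO* if there are sets $C_i(\tau_i)\subseteq\mathcal S$ such that:

1. $\Pr[s\notin C_i(\tau_i)]\le\eta$ for every $i$;
2. for any two distinct states, there is an agent $i$ none of whose sets $C_i(\tau_i)$ contains both.

A CO environment is $0$-CO with $C_i=S_G$. Indeed, if every agent had a history consistent with both $x$ and $x'$, the last observations of these histories would form a joint observation possible in both states. Corrupting each current observation of a CO environment with probability $\eta$ gives an $\eta$-CO environment. The sets $C_i$ appear only in the analysis.

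**Definition 2 [Sampled composite diffusion].** Fix an order $i_1,i_2,\dots$ divided into *sweeps* of $n$ steps, each a permutation of the agents. Let $\Pi_\ell=(y_1,\dots,y_\ell)$ denote the transcript. At step $\ell$, agent $i_\ell$ uses fresh randomness to draw and broadcast
$$y_\ell\sim q_\ell(\cdot\mid\tau_{i_\ell},\Pi_{\ell-1}),$$
where $q_\ell$ is a conditional diffusion model on $\mathbb R^d$.

**Training.** The models are trained in order. Model $\ell$ minimizes the usual loss
$$\mathbb E\,\|s-f(\tau_{i_\ell},\Pi_{\ell-1},s+z)\|^2$$
with Gaussian noise $z$, on transcripts generated by the models already trained. Its target is the posterior
$$p_\ell(x)=\Pr[s=x\mid\tau_{i_\ell},\Pi_{\ell-1}].$$
This posterior refers to the actual transcript, including any errors of earlier models. We call the models *exact* if $q_\ell=p_\ell$ for all $\ell$.

## 3 States As Unanimous Samples

We treat exact models in this section and approximation errors in Sec. 4.

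### 3.1 Example

Let $s$ be a uniformly random entry of the magic square
$$\begin{matrix}2&7&6\\9&5&1\\4&3&8\end{matrix}$$
Agent 1 observes its row and agent 2 its column. If $s=2$, their consistent sets are $\{2,6,7\}$ and $\{2,4,9\}$.

In the low-noise limit, an exact denoiser returns the nearest consistent state. Agent 2 then sends $7$ to $9$, and agent 1 sends $9$ to $7$, so composite diffusion can cycle forever. Exchanging posterior means also fails, since every row and column has mean $5$.

Sampling succeeds here. Any sample from agent 1 reveals the row, so agent 2's sample equals $s$. With stochastic observations, one sample may reveal very little of the speaker's history. The next theorem shows that a whole sweep nevertheless makes progress.

### 3.2 Infer State Globally: Halving Wrong Candidates

**Theorem 1 [Global Convergence].** *In a $0$-CO environment with exact models, for every order, every $a\in\mathcal S$, every $K\ge0$ and every $\ell>nK$,*
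$$\Pr[y_\ell\ne s\mid s=a]\le 2^{-K}\,\frac{1-p(a)}{p(a)},\qquad \Pr[y_\ell\neq s]\le(|\mathcal S|-1)\,2^{-K}.$$

The agents can also recognize success.

**Corollary 1 [Certified Stopping].** *In the same setting, stop after the first sweep whose $n$ samples coincide. Their common value is $s$ almost surely, and the expected number of sweeps is at most $H(s)+\log n+3$.*

Both statements are proved in Appx. A.1.

### 3.3 Infer the Posterior: Non-CO Environments

When the joint history does not determine the state, the natural target is $p(\cdot\mid\boldsymbol\tau)$.

**Theorem 2 [Posterior Recovery].** *Suppose the models are exact and the histories are independent given $s$, as they are when each consists of the current observation. Then for $K\geq1$ and $\ell>nK$,*
$$\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\boldsymbol\tau)\,\big\|\,\mathrm{law}(y_\ell\mid\boldsymbol\tau)\big)\le2\sqrt{n|\mathcal S|\ln|\mathcal S|/K}.$$

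The proof is in Appx. A.2. This rate is much slower than that of Theorem 1, and we do not claim that it is sharp.

## 4 Deviated Samples

A learned model can misplace a state slightly. It can also assign wrong probabilities or generate points far from every state. We measure the first effect separately from the others.

**Definition 3 [Deviation and sampling error].** Fix deviations $D_1,\dots,D_n<\delta/2$. Let $x_\ell$ be the unique state within distance $D_{i_\ell}$ of $y_\ell$, or $\bot$ if there is none. Let $\bar q_\ell$ be the law of $x_\ell$ given $(\tau_{i_\ell},\Pi_{\ell-1})$. With $p_\ell(\bot)=0$, put
$$h_\ell=\sum_{x\in\mathcal S\cup\{\bot\}}\Big(\sqrt{\bar q_\ell(x)}-\sqrt{p_\ell(x)}\Big)^2 .$$
The models are *$\varepsilon$-accurate* if $\mathbb E h_\ell\le\varepsilon$ for all $\ell$.

A model whose attractors are displaced by at most $D_i$ and are reached with the correct probabilities has $\varepsilon=0$. The agents do not compute $x_\ell$, and they need not know $\mathcal S$ or the $D_i$.

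### 4.1 Errors Do Not Accumulate

**Theorem 3 [Global Convergence with Approximation Errors].** *In an $\eta$-CO environment with $\varepsilon$-accurate models, for every order, every $K\ge1$ and every $\ell>nK$,*
$$\Pr\big[\|y_\ell-s\|>D_{i_\ell}\big]\le\sqrt{|\mathcal S|}\;0.96^{K}+720\,n(\varepsilon+\eta).$$
*In particular, with this failure probability, the most precise agent's sample in sweep $K+1$ lies within $\min_iD_i$ of $s$.*

The proof is in Appx. A.3. We have not optimized the constants. The first term is at most $\gamma$ once $K\ge17\log(\sqrt{|\mathcal S|}/\gamma)$. The second term depends on neither $K$, $|\mathcal S|$ nor $d$.

**The second term has the optimal order.** Let $s$ be uniform on $\{0,1\}^n$. Agent $i$ sees bit $i$ and a private flag, raised independently with probability $\theta$. Consider two variants.

- A raised flag erases the reading. With exact models, this gives $\eta=\theta$ and $\varepsilon=0$.
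- A raised flag makes the agent's otherwise exact model output a constant. This gives $\eta=0$ and $\varepsilon\le2\theta$.

In both variants the transcript is independent of the flagged bits. The failure probability is thus at least $\frac12(1-(1-\theta)^n)=\Omega(\min\{1,n\theta\})$.

### 4.2 Bounded Sampling Error

To relate $\varepsilon$ to training, we use the stochastic localization sampler [11]. Fix a step $\ell$ and write $u=(\tau_{i_\ell},\Pi_{\ell-1})$. Choose a step size $\beta>0$ and a horizon $T=J\beta$.

For $1\le j<J$, let $f_j(u,\cdot)$ be the denoiser used at noise variance $1/(j\beta)$. Let $e_j$ be its mean squared error minus that of the optimal denoiser. With independent standard Gaussian vectors $\xi_j$, the sampler computes
$$z_1=\sqrt\beta\,\xi_0,\qquad z_{j+1}=z_j+\beta f_j\big(u,z_j/(j\beta)\big)+\sqrt\beta\,\xi_j,\qquad y_\ell=z_J/T .$$

**Proposition 1.** *Let all states have norm at most $R$, and let $\Lambda=\beta\sum_je_j$. Then*
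$$\mathbb Eh_\ell\le\Lambda+\beta R^2+4\Pr\big[\chi^2_d>TD_{i_\ell}^2\big].$$

This is a standard type of estimate (compare [12]), and we prove it in Appx. A.4. Recall that $\Pr[\chi_d^2>2d+3t]\le e^{-t}$. Taking $T=(2d+3\ln(1/\varepsilon_0))/D_{i_\ell}^2$ and $J=\lceil TR^2/\varepsilon_0\rceil$ therefore gives $\mathbb Eh_\ell\le\Lambda+5\varepsilon_0$.

**Finding 1.** If every model has weighted excess loss at most $\Lambda$, the failure probability in Theorem 3 is at most $\sqrt{|\mathcal S|}\,0.96^K+720n(\Lambda+5\varepsilon_0+\eta)$. No other property of the networks is needed.

## 5 Communication Limits

In this section, protocols may be randomized and may use unlimited computation. The answer is read from the transcript.

### 5.1 History-Only Denoisers

Call a protocol *history-only* if it is the same for all environments with state set $\mathcal S$, and agent $i$ receives only $\tau_i$ and $p(\cdot\mid\tau_i)$. This input determines the exact denoiser at $\tau_i$, at every noise level and with all its derivatives. The algorithm of [1], with exact denoisers and finite-precision messages, is history-only. This includes its restarts and checks.

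**Theorem 4 [History-Only Lower Bound].** *A history-only protocol that finds $s$ with probability at least $2/3$ in every two-agent CO environment with $|\mathcal S|=m^2$ must exchange $\Omega(m)$ bits. This holds even if each agent has only $m$ consistent states.*

By Theorem 1, sampled composite diffusion needs $O(\log^2m)$ bits in all these environments. Conversely, a cost of about $m$ messages is attainable with the original denoisers.

**Proposition 2 [Propose and Verify].** *In a CO environment, let $D_1\le D_i<\delta/4$ for all $i$, and assume:*

- *Iterating agent $i$'s denoiser takes every point to within $D_i$ of a state in $S_G(\tau_i)$.*
- *It takes every point within $D_1$ of $s$ to within $D_i$ of $s$.*
- *Started from fresh noise, agent 1 ends within $D_1$ of each state $x$ with probability at least $\kappa\, p(x\mid\tau_1)$.*

*Let agent 1 propose such samples until, for each $i\neq 1$, agent $i$'s iteration moves the proposal by at most $D_1+D_i$. The accepted proposal is within $D_1$ of $s$, and the expected number of proposals is at most $\mathbb E|S_G(\tau_1)|/\kappa$.*

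Both results are proved in Appx. A.5.

### 5.2 Arbitrary Protocols

The next bound applies to protocols designed with full knowledge of the environment, including those that send compressed observations.

**Theorem 5 [Near-Optimal Message Count].** *For every integer $c\ge1$ there is an integer $c'\geq 1$ with the following property. For all $n,k\ge2$, there is an $n$-agent CO environment with $|\mathcal S|=M^k$, where $M=(n-1)(nk)^{c'}$, in which no protocol finds $s$ with probability at least $2/3$ using a speaking order fixed in advance and at most $n(k-1)/2$ messages of $\lceil\log|\mathcal S|\rceil^c$ bits each.*

The proof is in Appx. A.6. Since $\log M\le(c'+1)\log(n\log|\mathcal S|)$, we obtain the following comparison.

**Finding 2.** With a fixed order and messages of polylogarithmic length,
$$\Omega\!\left(\frac{n\log|\mathcal S|}{\log(n\log|\mathcal S|)}\right)$$
messages are necessary in the worst case. By Theorem 1, $n(\lceil\log|\mathcal S|\rceil+2)+1$ exact samples suffice.

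## 6 Closing Remarks

Conditioning on earlier samples gives composite diffusion a global and nearly optimal convergence rate that is stable under learning errors. The price is broadcast communication and training on transcripts. Our results are theoretical, and they do not say when the required posteriors are easy to learn. Continuous state spaces, and models that see only a bounded part of the transcript, remain open.

## A Mathematical Derivations

In an $\eta$-CO environment, Definition 1 lets us fix, for each state $a$, a partition
$$\mathcal S\setminus\{a\}=N_1(a)\sqcup\dots\sqcup N_n(a)$$
such that no set $C_i(\tau_i)$ contains both $a$ and a member of $N_i(a)$. We say that step $\ell$ *refutes* $a$ if $x_\ell\in N_{i_\ell}(a)$. For exact models, $x_\ell=y_\ell$.

### A.1 Global Convergence

**Proof of Theorem 1.** Given $(\tau_{i_\ell},\Pi_{\ell-1})$, the variables $y_\ell$ and $s$ have the same law. In particular, both lie in $C_{i_\ell}(\tau_{i_\ell})$ almost surely, so the true state is almost surely never refuted.

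Fix $a$. Let $A_\ell$ be the event that none of the first $\ell$ steps refutes $a$. It is determined by $\Pi_\ell$. For a step $\ell$ in sweep $k$,
$$\begin{aligned}
\Pr[A_{\ell-1}]-\Pr[A_\ell]&=\Pr[A_{\ell-1},\,y_\ell\in N_{i_\ell}(a)]\\
&=\Pr[A_{\ell-1},\,s\in N_{i_\ell}(a)]\\
&\ge\Pr[A_{nk},\,s\in N_{i_\ell}(a)].
\end{aligned}$$
Put $\alpha_k=\Pr[A_{nk},\,s\ne a]=\Pr[A_{nk}]-p(a)$. Every agent speaks once in sweep $k$, so summing the display over the sweep gives
$$\alpha_{k-1}-\alpha_k\ge\alpha_k .$$
Hence $\alpha_K\le2^{-K}(1-p(a))$.

Let $\ell>nK$. We have $\Pr[A_{nK}^c,\,y_\ell=a]=\Pr[A_{nK}^c,\,s=a]=0$. Since also $\Pr[y_\ell=a]=\Pr[s=a]$,
$$\Pr[s=a,\,y_\ell\ne a]=\Pr[s\ne a,\,y_\ell=a]\le\alpha_K .$$
Dividing by $p(a)$ gives the first bound. Summing over $a$ gives the second. ∎

**Proof of Corollary 1.** If all samples in a sweep equal $x$, then every $C_i(\tau_i)$ contains both $x$ and $s$. Hence $x=s$.

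Let $K^*$ be the first unanimous sweep, and put $Z=n/p(a)\ge1$. Theorem 1 and a union bound over sweep $K+1$ give $\Pr[K^*>K+1\mid s=a]\le Z2^{-K}$. With $t=\lceil\log Z\rceil-\log Z\in[0,1)$,
$$\mathbb E[K^*\mid s=a]\le1+\sum_{K\ge0}\min\{1,Z2^{-K}\}=1+\log Z+t+2^{1-t}\le\log Z+3 .$$
Averaging over $a$ finishes the proof. ∎

### A.2 Posterior Recovery

**Proof of Theorem 2.** We first compare the information in a sample with the information in a history. Condition on a value of $\Pi_{\ell-1}$, and put $\mu(x)=\mathbb Ep_\ell(x)$ and $\nu(x)=\sqrt{\mathbb Ep_\ell(x)^2}$. Omit states with $\mu(x)=0$. Jensen's inequality, applied with the density $p_\ell(x)/\mu(x)$, gives
$$I(s;\tau_{i_\ell})=\sum_x\mathbb E\Big[p_\ell(x)\ln\frac{p_\ell(x)}{\mu(x)}\Big]\le\sum_x\mu(x)\ln\frac{\nu(x)^2}{\mu(x)^2}\le2\sum_x(\nu(x)-\mu(x)).$$
The pair $(x,x)$ has mass $\nu(x)^2$ under the law of $(s,y_\ell)$, and mass $\mu(x)^2$ under the product of its marginals. Squared Hellinger distance is at most KL divergence, so $\sum_x(\nu(x)-\mu(x))^2\le I(s;y_\ell)$. Applying Cauchy–Schwarz and averaging over transcripts,
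$$I(s;\tau_{i_\ell}\mid\Pi_{\ell-1})\le2\sqrt{|\mathcal S|\,I(s;y_\ell\mid\Pi_{\ell-1})}.\tag{1}$$

The rest follows the approach of [8]. The likelihood of a transcript factors over the agents, so the histories remain independent given $(s,\Pi_\ell)$. Consequently
$$I(s;\boldsymbol\tau\mid\Pi_\ell)\le\sum_iI(s;\tau_i\mid\Pi_\ell).$$
Each term on the right is nonincreasing in $\ell$. Indeed, $I(s;\tau_i\mid\Pi_{\ell-1})$ equals $I(s;\tau_i,y_\ell\mid\Pi_{\ell-1})$ if $i=i_\ell$, and equals $I(s,y_\ell;\tau_i\mid\Pi_{\ell-1})$ otherwise. By the chain rule, both are at least $I(s;\tau_i\mid\Pi_\ell)$.

Now use (1), Cauchy–Schwarz, and $\sum_tI(s;y_t\mid\Pi_{t-1})\le\ln|\mathcal S|$. For $\ell>nK$,
$$I(s;\boldsymbol\tau\mid\Pi_{\ell-1})\le\frac1K\sum_{t=1}^{nK}I(s;\tau_{i_t}\mid\Pi_{t-1})\le2\sqrt{n|\mathcal S|\ln|\mathcal S|/K}.$$
Finally, $s$ is independent of the transcript given $\boldsymbol\tau$, so
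$$\mathbb E\,\mathrm{KL}(p(\cdot\mid\boldsymbol\tau)\|p_\ell)=I(s;\boldsymbol\tau\mid\tau_{i_\ell},\Pi_{\ell-1})\le I(s;\boldsymbol\tau\mid\Pi_{\ell-1}).$$
Since $\mathrm{law}(y_\ell\mid\boldsymbol\tau)=\mathbb E[p_\ell\mid\boldsymbol\tau]$, convexity of KL completes the proof. ∎

### A.3 Convergence with Approximation Errors

With errors, the true state can be refuted. We therefore track its posterior odds. A sweep either contracts the square root of these odds in expectation, or has errors comparable to the remaining uncertainty.

**Proof of Theorem 3.** For $v,w\ge0$ we have $v\le2w+2(\sqrt v-\sqrt w)^2$. Hence, for every $X\subseteq\mathcal S\cup\{\bot\}$,
$$\tfrac12p_\ell(X)-h_\ell\le\bar q_\ell(X)\le2p_\ell(X)+2h_\ell.\tag{2}$$

**Step 1: faults.** Call step $\ell$ *faulty* if $s$ or $x_\ell$ lies outside $C_{i_\ell}(\tau_{i_\ell})$. By (2), this has probability at most $\eta+(2\eta+2\varepsilon)$. Let $F_k$ be the event that sweep $k$ contains a faulty step, so that $\Pr[F_k]\le n(3\eta+2\varepsilon)$.

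Write $\mathcal G_k=\sigma(\Pi_{nk})$, and let $\Pr_a$ and $\mathbb E_a$ denote conditioning on $s=a$. Define
$$g_k(a)=\mathbb E\Big[\mathbf 1_{F_k}+\sum_{\ell\text{ in sweep }k}h_\ell\;\Big|\;\mathcal G_{k-1}\Big]+2\Pr\nolimits_a[F_k\mid\mathcal G_{k-1}].$$
The first term does not depend on $a$, so
$$\sum_ap(a)\,\mathbb E_ag_k(a)\le n\varepsilon+3\Pr[F_k]\le n(7\varepsilon+9\eta).\tag{3}$$

**Step 2: posterior odds.** Let $\mu_k(x)=\Pr[s=x\mid\mathcal G_k]$. Fix $a$, and put
$$m_k=1-\mu_k(a),\qquad W_k=m_k/\mu_k(a).$$
The odds $W_k$ are finite $\Pr_a$-almost surely. Once they vanish, they remain zero almost surely.

Condition on a transcript $\Pi_{n(k-1)}$ with $0<m_{k-1}<1$. Let $P$ and $Q$ be the laws of the messages in sweep $k$ given $s=a$ and given $s\ne a$. By Bayes' rule, $W_k=W_{k-1}\,dQ/dP$ holds $P$-almost surely, where the derivative is that of the absolutely continuous part of $Q$. Therefore
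$$\mathbb E_a[W_k\mid\mathcal G_{k-1}]\le W_{k-1},\qquad\mathbb E_a[\sqrt{W_k}\mid\mathcal G_{k-1}]=\sqrt{W_{k-1}}\int\sqrt{dP\,dQ}.\tag{4}$$
Both $\sqrt{W_k}$ and $m_k=W_k/(1+W_k)$ are increasing concave functions of $W_k$. They are thus supermartingales under $\Pr_a$.

**Step 3: good sweeps contract.** Call sweep $k$ *good* if $g_k(a)\le m_{k-1}/20$, and *bad* otherwise. This is determined by $\mathcal G_{k-1}$. Keep the conditioning of Step 2, assume that the sweep is good, and write $m=m_{k-1}$.

Let $B$ be the event that some step of this sweep refutes $a$. If $s=a$, such a step is faulty. Hence
$$P(B)\le g_k(a)/2\le1/40,\qquad \Pr[B]\le mQ(B)+\Pr[F_k].$$
Let $E_\ell$ be the event that no step of this sweep before $\ell$ refutes $a$. With sums taken over the sweep, (2) gives
$$\begin{aligned}
\Pr[B]&=\sum_\ell\mathbb E\big[\mathbf 1_{E_\ell}\,\bar q_\ell(N_{i_\ell}(a))\big]\\
&\ge\frac12\sum_\ell\Pr[E_\ell,\,s\in N_{i_\ell}(a)]-\sum_\ell\mathbb Eh_\ell\\
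&\ge\frac m2\,(1-Q(B))-\sum_\ell\mathbb Eh_\ell .
\end{aligned}$$
The last line uses $B^c\subseteq E_\ell$ and the fact that the sets $N_i(a)$ partition $\mathcal S\setminus\{a\}$. Combining the two bounds on $\Pr[B]$,
$$mQ(B)\ge\frac m2(1-Q(B))-\frac m{20},\qquad\text{so}\qquad Q(B)\ge\frac3{10}.$$
Cauchy–Schwarz on $B$ and on $B^c$ now yields
$$\int\sqrt{dP\,dQ}\le\sqrt{P(B)Q(B)}+\sqrt{P(B^c)Q(B^c)}\le\sqrt{\tfrac3{400}}+\sqrt{\tfrac{273}{400}}<0.96^2.\tag{5}$$
The second inequality holds because the expression before it equals $\cos\big(\arcsin\sqrt{Q(B)}-\arcsin\sqrt{P(B)}\big)$.

**Step 4: combining sweeps.** Let $\Gamma_k$ count the good sweeps among the first $k$. By (4) and (5), $0.96^{-2\Gamma_k}\sqrt{W_k}$ is a supermartingale under $\Pr_a$. Since $m_K\le\frac12\sqrt{W_K}$ and $W_0\le1/p(a)$,
$$\mathbb E_a[m_K;\ \Gamma_K\ge K/2]\le\frac{0.96^K}{2\sqrt{p(a)}}.$$
If $\Gamma_K<K/2$, more than half of the sweeps are bad. The supermartingale property of $m_k$ gives
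$$\mathbb E_a[m_K;\ \Gamma_K<K/2]\le\frac2K\sum_{k=1}^K\mathbb E_a[m_K;\ k\text{ bad}]\le\frac2K\sum_{k=1}^K\mathbb E_a[m_{k-1};\ k\text{ bad}]\le\frac{40}K\sum_{k=1}^K\mathbb E_ag_k(a).$$
Add these two bounds and average over $a$. By (3) and $\sum_a\sqrt{p(a)}\le\sqrt{|\mathcal S|}$,
$$\mathbb E[1-\mu_K(s)]\le\tfrac12\sqrt{|\mathcal S|}\,0.96^K+40n(7\varepsilon+9\eta).\tag{6}$$

**Step 5: the output.** Let $\ell>nK$. Since $\mu_K(x)=\mathbb E[p_\ell(x)\mid\mathcal G_K]$, Jensen's inequality gives
$$\mathbb E\sum_xp_\ell(x)^2\ge\mathbb E\sum_x\mu_K(x)^2=\mathbb E\mu_K(s).$$
The variables $x_\ell$ and $s$ are independent given $(\tau_{i_\ell},\Pi_{\ell-1})$. By (2),
$$\Pr[x_\ell\ne s]=\mathbb E\sum_xp_\ell(x)\big(1-\bar q_\ell(x)\big)\le2\,\mathbb E[1-\mu_K(s)]+2\varepsilon .$$
By (6), this is at most $\sqrt{|\mathcal S|}\,0.96^K+562n\varepsilon+720n\eta$. The event $x_\ell=s$ is exactly the event $\|y_\ell-s\|\le D_{i_\ell}$. ∎

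### A.4 From Denoising Loss to Sampling Error

**Proof of Proposition 1.** Let $Z_t=ts+\mathbf w_t$, where $\mathbf w$ is an independent Brownian motion. Given $u$, the value $Z_t$ is sufficient for $s$ among the observations up to time $t$. Also, $Z_t/t$ is $s$ plus Gaussian noise of variance $1/t$. Put
$$v(t)=\mathbb E\|s-\mathbb E[s\mid u,Z_t]\|^2 .$$
This function is nonincreasing, and the I-MMSE identity [13] states that $\frac d{dt}I(s;Z_t\mid u)=v(t)/2$.

We compare the laws of $(Z_{j\beta})_{j\le J}$ and $(z_j)_{j\le J}$ given $u$. Set $f_0=0$. Given $s$, an increment of the first chain is $\mathcal N(\beta s,\beta I)$. The second chain uses $\mathcal N(\beta f_j,\beta I)$. When $s$ is averaged out, the expected KL divergence between the $j$-th transitions is
$$\frac\beta2\,\mathbb E\|s-f_j\|^2-I(s;Z_{(j+1)\beta}\mid u,Z_{j\beta})\le\frac\beta2\Big(\mathbb E\|s-f_j\|^2-v((j+1)\beta)\Big).$$
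Here $f_j$ is evaluated along the first chain. Thus $\mathbb E\|s-f_j\|^2=v(j\beta)+e_j$ for $j\ge1$, and $\mathbb E\|s-f_0\|^2\le R^2$. By the chain rule and telescoping, the expected KL divergence between the chains is at most $(\Lambda+\beta R^2)/2$.

Let $\tilde p$ be the law, given $u$, of $Z_T/T$ after the rounding in Definition 3. By data processing, its expected squared Hellinger distance from $\bar q_\ell$ is at most $(\Lambda+\beta R^2)/2$. Its squared Hellinger distance from $p_\ell$ is at most twice the total variation distance. The expectation of that distance is at most
$$\Pr[\|\mathbf w_T/T\|>D_{i_\ell}]=\Pr[\chi_d^2>TD_{i_\ell}^2].$$
The triangle inequality and $(x+y)^2\le2x^2+2y^2$ give the claim. ∎

### A.5 History-Only Denoisers

**Proof of Theorem 4.** We use the following result [14]. Two parties hold sets $X,Y\subseteq[m]$ with $|X\cap Y|\le1$. Deciding whether the sets intersect, with error at most $1/3$, requires $\Omega(m)$ bits, even with public randomness.

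Let $m\ge3$. Each arrangement of $\mathcal S$ in an $m\times m$ grid defines a one-step CO environment: $s$ is uniform, and the agents observe its row index and column index. Their posteriors are uniform on that row and that column. Under a uniformly random arrangement, the two supports form a uniformly random pair of $m$-sets with exactly one common element. The two indices are uniform and independent of this pair.

Given $X$ and $Y$, pad $X$ to size $m$ from $\{m+1,\dots,2m\}$, and pad $Y$ to size $m$ from $\{2m+1,\dots,3m\}$. Apply a public random bijection $[m^2]\to\mathcal S$ and draw the two indices at random. Run the protocol on the resulting inputs, up to its bit budget. Two further bits check whether the preimage of its answer lies in both $X$ and $Y$.

If the sets are disjoint, the check fails. If they intersect, the inputs have exactly the law described above, so the check succeeds with probability at least $2/3$. The budget is therefore $\Omega(m)$. ∎

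**Proof of Proposition 2.** Suppose an accepted proposal is within $D_1$ of $x\in S_G(\tau_1)$, and agent $i$'s iteration ends within $D_i$ of $x'\in S_G(\tau_i)$. Then $\|x-x'\|\le2(D_1+D_i)<\delta$, so $x=x'$. Thus $x$ is consistent with every history, and $x=s$.

Conversely, every proposal within $D_1$ of $s$ is accepted. The expected number of proposals is therefore at most $\mathbb E[1/(\kappa\, p(s\mid\tau_1))]=\mathbb E|S_G(\tau_1)|/\kappa$. ∎

### A.6 A Lower Bound on Messages

We adapt pointer-jumping arguments [15, 16]. The factor $n$ comes from making the owner of the next pointer unpredictable.

**Proof of Theorem 5.** Put $b=\lceil k\log M\rceil^c$. Since $b\le((c'+2)(nk)^2)^c$ and $nk\geq4$, we can choose $c'$, depending only on $c$, so that $M\ge50nk^3b$.

**The environment.** Take a complete $M$-ary tree of depth $k$. Agent 1 owns the root. The children of each node are divided equally among the $n-1$ agents who do not own that node. Each internal node $v$ has an independent, uniformly random pointer $U_v$ to a child. Each agent observes the pointers at its own nodes.

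Let $v_0$ be the root, let $v_j=U_{v_{j-1}}$, and let the state be the leaf $s=v_k$. Given $s$, the pointers on its path are fixed and all others are independent. The observations are thus independent given $s$, and together they determine $s$. This is a one-step CO environment.

**An augmented protocol.** By averaging, it suffices to consider a deterministic protocol with $L\le n(k-1)/2$ messages. Extend it with empty messages in cyclic order. Set $t_0=0$, and let $t_j$ be the first step after $t_{j-1}$ at which the owner of $v_{j-1}$ speaks. At that step, the owner also announces $v_j$.

Each augmented message is a function of the speaker's observation and the earlier augmented messages. The observations are initially independent, so they stay independent given any prefix of the transcript.

Let $G_j$ be the augmented transcript before step $t_j$. It determines $v_{j-1}$ and $t_j$. It is a function of the original messages and $s$, so it takes at most $2^{Lb}M^k\le2^{nkb}$ values.

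**The next pointer stays nearly uniform.** Let $\theta_j$ be the expected total variation distance between $\mathrm{law}(v_j\mid G_j)$ and the uniform law on the children of $v_{j-1}$. Then $\theta_1=0$, because agent 1 is silent before $t_1$.

For $j<k$ and a child $w$ of $v_{j-1}$, let $\rho(w)\in[0,1]$ be the total variation distance of $\mathrm{law}(U_w\mid G_j)$ from uniform. The owner of $v_j$ is silent at steps $t_j,\dots,t_{j+1}-1$. Passing from $G_j$ to $G_{j+1}$ therefore constrains only the other agents' observations, and
$$\theta_{j+1}=\mathbb E\rho(v_j)\le\theta_j+\mathbb E\frac1M\sum_w\rho(w).$$
Given $G_j=\pi$, the joint law of all pointers has KL divergence $\ln(1/\Pr[G_j=\pi])$ from the uniform product law. This bounds the sum of the divergences of its marginals. By Pinsker's and Jensen's inequalities,
$$\mathbb E\frac1M\sum_w\rho(w)\le\sqrt{\frac{nkb}{2M}}\le\frac1{10k}.$$
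Hence $\theta_k\le1/10$. When $t_k>L$, the answer is a function of $G_k$. It follows that
$$\Pr[\text{correct},\ t_k>L]\le\frac1M+\frac1{10}.$$

**Waiting times.** For $1\le j<k$, rank the $n-1$ agents other than the owner of $v_{j-1}$ by their next turn after $t_j$. Let $r_j$ be the rank of the owner of $v_j$. Then $t_{j+1}-t_j\ge r_j$.

Given the earlier path, $r_j$ is uniform on $\{1,\dots,n-1\}$. The sum $\sum_jr_j$ is therefore symmetric about $n(k-1)/2$. Since $t_k\ge1+\sum_jr_j$,
$$\Pr[t_k\le L]\le\Pr\Big[\sum_jr_j<n(k-1)/2\Big]\le\frac12 .$$
The success probability is at most $\frac12+\frac1{10}+\frac1M<\frac23$. ∎
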